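\documentclass[12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cost}{\widehat{\mathrm{cost}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Distribution-Free Risk Bounds for InClass Nets: Estimating Conditional Independence Mixture Models Without Modeling the Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
InClass nets fit a conditional independence mixture model (CIMM) to unlabeled data by training one softmax classifier per variate. We prove a finite-sample risk bound for this method. Consider $n$ independent datapoints with $V$ variates and finite total correlation, and classifiers with $C$ outputs, free output biases and total pseudo-dimension $d$. Minimize the full-sample cost, recalibrate the outputs, and combine them with the true marginals. The expected squared Hellinger error of the resulting model is at most an absolute constant times the sum of the best Kullback--Leibler approximation error and $(d+CV)\log^2(nC)/n$. The marginals are arbitrary, the network weights may be unbounded, and the model may be misspecified or unidentifiable. The second term is worst-case optimal up to the logarithms. For CIMMs, we deduce bounds of the same form as in supervised learning. These concern the classification error when two variates each determine the class, and the class probabilities when three groups of variates have linearly independent components or two have a pure region for every class. The constant is absolute in the first case and depends polynomially on conditioning in the second. We also obtain finite-sample confidence sets for the classifiers of a CIMM. The results are statistical, and do not assert that gradient descent finds a minimizer.
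\end{abstract}

\end{frontmatter}

\tableofcontents

\section{Introduction}

\subsection{Conditional Independence Mixture Models and InClass Nets}

In a conditional independence mixture model (CIMM), a datapoint $X=(x_1,\dots,x_V)$ has a hidden class $Z\in[C]=\{1,\dots,C\}$, and its variates are independent given that class. The law of $X$ is
\begin{equation}\label{eq:cimm}
 P=\sum_{i=1}^C w_i\bigotimes_{v=1}^V F_v^i\,.
\end{equation}
Such models can be identified without parametric assumptions \cite{HZ,AMR}, and their component densities can be estimated by smoothing \cite{BJR}. Smoothing is of little use, however, when each variate is an image.

Matchev and Shyamsundar \cite{MS} proposed to estimate only the classifiers
\[
 \alpha_v^i(x_v)=\Pr(Z=i\mid x_v)\,.
\]
Their Independent Classifier networks (InClass nets) assign one network to each variate. The networks are trained jointly, with a cost in which the unknown marginals enter only through the mean network outputs. At the population level, this cost is a Kullback--Leibler (KL) divergence minus a constant. The method was demonstrated on examples, and its behavior on finite samples was left unquantified.

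\subsection{How Much Data Do InClass Nets Need?}

The promise of the method is that the amount of data needed should depend on the complexity of the classifiers alone, as it does in supervised learning. There are two obstacles to proving this. First, mixture likelihoods over flexible classes are unbounded \cite{KW}. In Section~\ref{sec:oracle} we show that this defeats even a user who knows the marginals exactly. Second, the training cost is not a sum of independent terms. Each term contains a product of $V$ reciprocals of sample means, and these means can be arbitrarily inaccurate in relative terms.

We show that the second feature removes the first. A \emph{deterministic} inequality bounds the InClass score of any network by the likelihood of a recalibrated network, whatever the marginals are. The sample means never need to be close to their expectations. This leads to our main result, Theorem~\ref{th:main}, a risk bound with absolute constants. Up to logarithms, its estimation term is linear in the complexity of the networks and in $CV$. Theorems~\ref{th:class} and~\ref{th:prob} convert it into guarantees for the learned classes, under the conditions stated there.

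\subsection{Other Related Work}

Mixtures with parametric density ratios and an unspecified base distribution go back to \cite{Anderson}. The conditionally independent case was studied asymptotically in \cite{LQ}. Recognition-parametrised models \cite{Walker} use the same normalization by sample means as InClass nets, with more general latent variables. Their identifiability is the subject of \cite{RPMid}. We know of no earlier finite-sample risk bound for InClass nets or for recognition-parametrised models.

Co-training \cite{BM} learns from conditionally independent views once a weak predictor is available. It has been extended to noisy classes \cite{Blanchard} and to moment-based learning from a seed model \cite{SL}. Bounds based on the agreement of two classifiers appear in \cite{DLM,BB}. These guarantees depend on quantities such as the quality of the seed, the class weights or the conditioning of a moment matrix.

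Contrastive methods also avoid modeling the marginals, by distinguishing real datapoints from shuffled ones \cite{Misra,TKH,Li}. The analyses known to us pay for the size of the scores or of the density ratio between these two distributions. That ratio equals $C^{V-1}$ already for $C$ equally likely, perfectly separated classes, and large ratios are a recognized difficulty \cite{Rhodes}. None of these quantities enters Theorem~\ref{th:main}. Finally, $\rho$-estimators \cite{BBS} have Hellinger risk bounds without boundedness assumptions, but they are built from a model for the density.

We borrow the free-energy form of a mixture likelihood \cite{NH}, the double-sample argument \cite{VC,HW}, and the likelihood bound for finite families \cite{BC,Zhang}. The new step is the recalibration inequality of Section~\ref{sec:idea}, which makes these tools applicable to the InClass cost.

\section{InClass Nets on a Finite Sample}\label{sec:setup}

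\subsection{Notation}

Throughout, $n,C,V\geq2$, and $c$ denotes a positive absolute constant whose value can change. The datapoints $X_k=(x_{k1},\dots,x_{kV})$, $k\in[n]$, are drawn independently from a law $P$ on a product of standard Borel spaces. Unless we say otherwise, $P$ need not be a CIMM. Let $P_v$ be its marginals and let $\mu=\bigotimes_vP_v$. We assume that the total correlation
\[
 T=\KL(P\|\mu)
\]
is finite. For a CIMM, $T\leq(V-1)\log C$. The squared Hellinger distance is $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. As usual, suprema over networks and data-dependent choices of networks are assumed to be measurable.

\subsection{The Networks}

For each $v$, let $\cB_v$ be a class of maps $\beta_v=\mathrm{softmax}(\ell^1,\dots,\ell^C)$, where the logits $\ell^i$ are real functions of $x_v$. We assume that the output biases are free, i.e., that adding constants to the logits does not leave $\cB_v$. Let $d_v$ be the Vapnik--Chervonenkis dimension of the family of sets
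\begin{equation}\label{eq:dim}
 \{(x,i,j,t):\ \ell^j(x)-\ell^i(x)>t\}\,.
\end{equation}
This is the pseudo-dimension of the logit differences. We put
\[
 \cB=\prod_v\cB_v\,,\qquad d=\sum_vd_v\,,\qquad \Delta_n=\frac{(d+CV)\log^2(nC)}{n}\,.
\]

A ReLU architecture with $S$ real parameters, $L$ layers and one thresholded output has Vapnik--Chervonenkis dimension $O(SL\log S)$ \cite{BHLM}. The same bound holds for $d_v$. To see this, note that $(\ell+u)_+-(u-\ell)_+$ equals $\ell$ if $u=0$ and vanishes if $u\leq-|\ell|$. On any finite collection of networks and points, the indices $i,j$ can therefore be selected by extra inputs, using $O(C)$ additional units and two additional layers.

\subsection{Cost Function}

For $\beta\in\cB$, let
\[
 \hat\varphi_v^i=\frac1n\sum_k\beta_v^i(x_{kv})\,,\qquad
 \hat D=\sum_i\prod_v(\hat\varphi_v^i)^{1/V}\,,\qquad
 \hat w_i=\hat D^{-1}\prod_v(\hat\varphi_v^i)^{1/V}\,.
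\]
The inequality of arithmetic and geometric means gives $\hat D\leq1$. Evaluated on the sample, the \texttt{neg\_ctc\_cost} of \cite{MS} is
\begin{equation}\label{eq:cost}
 \cost_n(\beta)=-\frac1n\sum_{k=1}^n\log\sum_{i=1}^C\hat w_i\prod_{v=1}^V\frac{\beta_v^i(x_{kv})}{\hat\varphi_v^i}\,.
\end{equation}
Replacing sample means by expectations gives quantities $\varphi_v^i$, $D$ and $w_i^\beta$. They define the CIMM $P_\beta$ with $\mu$-density $K_\beta=\sum_iw_i^\beta\prod_v\beta_v^i/\varphi_v^i$. The population cost is
\begin{equation}\label{eq:pop}
 -\E\log K_\beta(X)=\KL(P\|P_\beta)-T\,.
\end{equation}

\subsection{Extracting the Fitted Model}\label{sec:extract}

The estimates used in \cite{MS} are the weights $\hat w$ and the classifiers $\hat\alpha_v^i\propto\hat w_i\beta_v^i/\hat\varphi_v^i$, normalized to sum to one over $i$. We need one further step. Let $\gamma_k(i)$ be the share of the $i$-th term in the inner sum of \eqref{eq:cost}, and let $\pi_i=n^{-1}\sum_k\gamma_k(i)$. The \emph{recalibrated classifiers} $a_v$ are given by
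\begin{equation}\label{eq:cal}
 M_v=\sum_i\frac{\pi_i\,\beta_v^i}{\hat\varphi_v^i}\,,\qquad
 a_v^i=\frac{\pi_i\,\beta_v^i}{\hat\varphi_v^i\,M_v}\,.
\end{equation}
They are computed from the sample and differ from $\beta_v$ only in the output biases, so $a_v\in\cB_v$. The fitted model is
\begin{equation}\label{eq:fit}
 \hat P=\sum_i\pi_i\bigotimes_v\hat F_v^i\,,\qquad
 d\hat F_v^i=\frac{a_v^i}{\psi_v^i}\,dP_v\,,\qquad \psi_v^i=\int a_v^i\,dP_v\,.
\end{equation}
As in \cite{MS}, this model is expressed relative to the true marginals. Its distance from $P$ measures how well the dependence between the variates has been learned. The marginals themselves cannot be estimated in Hellinger distance without further assumptions. Our loss is
\begin{equation}\label{eq:loss}
 \cL=h^2(P,\hat P)+\KL(\pi\|\hat w)+\sum_vh^2(\pi,\psi_v)\,.
\end{equation}
The last two terms require the different versions of the class weights to agree.

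\section{A Distribution-Free Risk Bound}

We now state the main result. The proofs of all theorems are in the appendices.

\begin{theorem}\label{th:main}
\textbf{(Risk bound)} In the setting of Section~\ref{sec:setup}, let $\hat\beta\in\cB$ be any data-dependent network, and let $\cL$ be its loss.
\begin{enumerate}
\item[(a)] Whatever the training procedure,
\begin{equation}\label{eq:cert}
 \E\cL\leq14\left(\E\,\cost_n(\hat\beta)+T\right)+c\,\Delta_n\,.
\end{equation}
\item[(b)] If $\cost_n(\hat\beta)\leq\inf_{\cB}\cost_n+\xi$ for a constant $\xi\geq0$, then
\begin{equation}\label{eq:oracle}
 \E\cL\leq14\left(\inf_{\beta\in\cB}\KL(P\|P_\beta)+\xi\right)+c\,\Delta_n\,.
\end{equation}
\item[(c)] If $P$ is a CIMM with at most $C$ components and classifiers $\alpha_v$, then the infimum in \eqref{eq:oracle} is at most
\[
 \cA=\sum_v\inf_{\beta_v\in\cB_v}\int\KL\big(\alpha_v(x)\,\|\,\beta_v(x)\big)\,dP_v(x)\,.
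\]
\end{enumerate}
\end{theorem}

Part (a) is a finite-sample counterpart of \eqref{eq:pop}. It justifies the suggestion in \cite{MS} to assess a fit by comparing its cost with $-T$, even when the cost is measured on the training data. In part (c), $\cA$ is exactly the excess cross entropy that the architectures would incur if they were trained on unlimited \emph{labeled} data. For a CIMM with at most $C$ components and an approximate minimizer as in (b), we thus have
\begin{equation}\label{eq:rate}
 \E\cL\leq c\,r_n\,,\qquad r_n=\cA+\xi+\Delta_n\,.
\end{equation}

\subsection{The Recalibration Inequality}\label{sec:idea}

The function $M_v$ in \eqref{eq:cal} has sample mean one, so $\sum_k\log M_v(x_{kv})\leq0$. Also, $\beta_v^i/\hat\varphi_v^i=M_va_v^i/\pi_i$ and $\sum_k\gamma_k(i)=n\pi_i$. Hence, for \emph{every} positive probability vector $\psi$,
\begin{equation}\label{eq:key}
 \sum_{k,i}\gamma_k(i)\log\frac{\beta_v^i(x_{kv})}{\hat\varphi_v^i}
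 \ \leq\ \sum_{k,i}\gamma_k(i)\log\frac{a_v^i(x_{kv})}{\psi^i}-n\,\KL(\pi\|\psi)\,.
\end{equation}
If $\psi=\psi_v$, the ratios on the right are probability densities with respect to the unknown marginal. The error made in the normalization has a favorable sign, so it does not have to be estimated. We are also free to choose a $\psi$ that is bounded away from zero. This limits what the networks can gain by isolating a few datapoints. The inequality applies to each variate separately, which is why the complexities $d_v$ simply add.

\subsection{Exact Normalization Fails}\label{sec:oracle}

One might regard \eqref{eq:cost} as an imperfect substitute for $-n^{-1}\sum_k\log K_\beta(X_k)$, which could be used if the marginals were known. In fact, Theorem~\ref{th:main}(a) is false for that cost.

Take $C=2$ and let $P_1$ be an atomless law on $\mathbb R$. Give the first network the logits $(-\lambda|x-x_{11}|,\,0)$, which requires two ReLU units, and let the other networks output $(\frac12,\frac12)$. As $\lambda\to\infty$, we have $\varphi:=\varphi_1^1\to0$ and $w_1^\beta\sim\varphi^{1/V}$. Therefore $K_\beta(X_1)\geq w_1^\beta/(2\varphi)\to\infty$, while $K_\beta\geq w_2^\beta/2$ everywhere. The exactly normalized cost tends to $-\infty$ for every sample. Along the same sequence, $P_\beta$ tends to the independence model $\mu$ in total variation.

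\subsection{Optimality}

Apart from the logarithms, $\Delta_n$ cannot be improved in general.

\begin{theorem}\label{th:lower}
\textbf{(Lower bound)} Let $C$ and $q\geq2$ be even. There are classes $\cB_v$ with $d+CV\leq2CVq$, and a family of CIMMs with common marginals and $\cA=0$, over which every estimator $\check P$ satisfies
\[
 \sup_P\E\,h^2(P,\check P)\geq c\,\min\{1,\ CVq/n\}\,.
\]
This holds even if the estimator is given the marginals and the class labels.
\end{theorem}

\section{Recovering the Classes}

In this section $P$ is a CIMM. Both theorems below are deterministic statements about a trained network, to be combined with \eqref{eq:rate}.

\subsection{Unsupervised Classification}

Let $b_v$ be the Bayes error for predicting $Z$ from $x_v$. For a new datapoint, let $\hat Z_v$ be a label drawn from $a_v(x_v)$.

\begin{theorem}\label{th:class}
\textbf{(Classification error)} For any two variates $u\neq v$, there is a map $\tau$ from the network outputs to the true classes such that, conditionally on the training sample,
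\[
 \Pr\big(\tau(\hat Z_v)\neq Z\big)\leq5(b_u+b_v)+4\cL\,.
\]
\end{theorem}

The map $\tau$ names the outputs, and it may give several outputs the same name. Suppose that each variate determines the class, as in the idealized version of the digit-pair example of \cite{MS}. Suppose also that each ReLU architecture can give the correct class the strictly largest logit almost surely. Scaling up these logits shows that $\cA=0$. The expected error is then at most
\[
 c\left(\xi+\frac{(d+CV)\log^2(nC)}{n}\right).
\]
Up to logarithms and the term $CV/n$, this is the familiar $d/n$ bound of noiseless supervised learning. Two variates suffice, no factor of $C$ multiplies $d$, and the class weights may be arbitrarily unbalanced.

\subsection{Weights and Class Probabilities}

To recover $w$ and $\alpha_v$ themselves, the model must be identifiable. We use either of the following conditions, in which $\sigma\in(0,1]$ and each $y_u$ is a group of one or more variates.
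\begin{enumerate}
\item[(A)] There are three disjoint groups $y_1,y_2,y_3$ whose class-conditional laws satisfy $\|\sum_it_iF_{y_u}^i\|_1\geq\sigma\max_i|t_i|$ for all $t\in\mathbb R^C$. In this case we set $\epsilon=0$.
\item[(B)] There are two disjoint groups $y_1,y_2$, and sets $A_u^i$ for $u\in\{1,2\}$ and $i\in[C]$, such that $\Pr(y_u\in A_u^i)\geq\sigma$ and $\Pr(Z=i\mid y_u\in A_u^i)\geq1-\epsilon$.
\end{enumerate}
Condition (A) quantifies the linear independence used in \cite{AMR}. Condition (B) quantifies the sufficient condition of \cite[Theorem 2]{MS} for bivariate models, namely that every $\alpha_v^i$ has essential supremum one. Under that condition, (B) holds for every $\epsilon>0$ with some $\sigma>0$.

\begin{theorem}\label{th:prob}
\textbf{(Weights and classifiers)} Let $P$ be a CIMM with $C$ components and smallest weight $w_{\min}>0$ that satisfies (A) or (B). After a permutation of the network outputs, the estimates $\hat w$ and $\hat\alpha_v$ satisfy
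\[
 \mathrm{Err}:=|\hat w-w|^2+\max_v\int|\hat\alpha_v-\alpha_v|^2\,dP_v
 \ \leq\ w_{\min}^{-c}\left(\epsilon^2+\sigma^{-6}\cL\right).
\]
\end{theorem}

In particular, suppose that $r_n\to0$. Then the estimator of \cite{MS} is consistent under (A), and for every bivariate model covered by their identifiability theorem. We have not tried to optimize the exponents.

\section{Examples}

In these examples $\hat\beta$ is an approximate minimizer with $\xi\leq1/n$.

\subsection{High-Dimensional Variates With Smooth Classifiers}

Let $x_v\in\mathbb R^p$ and $\alpha_v=\mathrm{softmax}\circ g_v\circ J_v$. Here $J_v$ is an unknown affine map sending the support of $P_v$ into $[0,1]^q$, and the coordinates of $g_v$ have bounded derivatives up to an integer order $s\geq1$. Assume (A), or (B) with $\epsilon=0$, and regard everything except $n$ and $p$ as fixed.

By \cite[Theorem 1]{Yarotsky}, one ReLU architecture with $O(\zeta^{-q/s}\log(1/\zeta))$ parameters and depth $O(\log(1/\zeta))$ approximates every such $g_v$ uniformly to within $\zeta$. The map $J_v$ takes $O(p)$ more parameters. Changing the logits by at most $\zeta$ costs $O(\zeta^2)$ in KL divergence, so $\cA=O(\zeta^2)$. The choice $\zeta=n^{-s/(2s+q)}$ gives
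\[
 \E\,\mathrm{Err}=O\!\left(\left[n^{-2s/(2s+q)}+\frac pn\right]\log^c(np)\right).
\]
The first term is the minimax rate for learning $s$-smooth class probabilities of $q$ variables from labeled data \cite{Yang}. The ambient dimension enters linearly, up to logarithms, and the marginals need not even have densities.

\subsection{The Checkerboard and Gaussian Mixtures}

In the checkerboard mixture of \cite{MS}, each variate determines the class. Condition (B) holds with $\epsilon=0$ and $\sigma=\frac12$, and $\cA=0$ for a small fixed architecture. Thus $\E\,\mathrm{Err}=O(\log^2n/n)$.

In their mixture of two bivariate Gaussians, the logits are linear, so again $\cA=0$. The tails beyond $\pm t$ satisfy (B) with $\epsilon=e^{-\Omega(t)}$ and $\sigma=e^{-O(t^2)}$. Taking $t$ to be a small multiple of $\sqrt{\log n}$ gives $\E\,\mathrm{Err}\leq\exp(-\Omega(\sqrt{\log n}))$. The loss $\cL$ still has expectation $O(\log^2n/n)$. The weaker bound for the classifiers arises because they are identified through the tails.

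\section{Discussion}

\subsection{Uncertainty Quantification}

Differences of the cost can be used like log likelihood ratios, even though the marginals are unknown. In the next theorem, components with $\hat w_i=0$ are omitted from \eqref{eq:cost}.

\begin{theorem}\label{th:conf}
\textbf{(Confidence sets)} Let $\alpha$ be the classifiers of any fixed representation \eqref{eq:cimm} of $P$, with zero weights allowed. Let $\beta$ consist of any softmax classifiers with $C$ outputs, chosen independently of the sample. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:conf}
 \cost_n(\alpha)\leq\cost_n(\beta)+\frac{(2V-1)(C-1)\log(n+1)+V\log(2/\delta)}{n}\,.
\end{equation}
\end{theorem}

One may train $\beta$ on half of the data and retain all classifiers that satisfy \eqref{eq:conf} on the other half. Coverage holds if the training ended in a poor local minimum, and it holds for each representation of an unidentifiable model. The construction follows universal inference \cite{WRB}. That method does not apply directly here, since the likelihood is unbounded over unrestricted marginals.

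\subsection{Testing the Number of Components}

Consider the hypothesis that $P$ is a CIMM with $C_0\leq C$ components whose classifiers lie in a given class. Reject it if no member of that class satisfies \eqref{eq:conf}. By Theorem~\ref{th:conf}, this test has level $\delta$. It supplies a threshold for the procedure of \cite{MS}, which adds components until the cost stops improving. Carrying out the test does require minimizing the cost over the class being tested.

\subsection{Batch Size}

With an unlimited stream of data and batches of size $B\geq2$, training targets the expected batch cost $\E\,\cost_B$. Let $\beta$ minimize it over $\cB$ to within $\xi$, and recalibrate $\beta$ on a fresh batch. We can apply Theorem~\ref{th:main}(a) to the class of bias shifts of this one network, for which $d_v\leq C-1$. Together with \eqref{eq:bias} below, this gives
\[
 \E\cL\leq14\left(\inf_{\beta'\in\cB}\KL(P\|P_{\beta'})+\xi\right)+c\,\frac{CV\log^2(BC)}{B}\,.
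\]
A batch size nearly linear in $CV$ therefore suffices for a fixed accuracy, however large the networks are.

\subsection{Limitations}

We do not show that a low value of the cost can be reached efficiently. Theorem~\ref{th:main}(a) applies to any optimizer, but it is only as good as the cost attained. The bound for one classifier involves the complexity of all $V$ networks. We do not know whether both logarithms in $\Delta_n$ are needed.

\section{Possible Variations and Extensions}\label{sec:ext}

The multi-label setting of \cite{MS} gives each variate its own class. Our argument covers a likelihood version of this setting, which is a recognition-parametrised model \cite{Walker} with discrete latent variables. Let $\cW$ be a family of laws for $z=(z_1,\dots,z_V)\in[C]^V$, each with positive one-dimensional marginals, and put
\begin{equation}\label{eq:gcost}
 \cost_n(\beta,W)=-\frac1n\sum_k\log\sum_zW(z)\prod_v\frac{\beta_v^{z_v}(x_{kv})}{\hat\varphi_v^{z_v}}\,.
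\end{equation}
We require two properties.
\begin{enumerate}
\item[(W1)] If a law $\Gamma$ has the same support as a member of $\cW$, then $\sum_z\Gamma(z)\log W(z)$ is maximized over $\cW$ by some $W_\Gamma$ with the same one-dimensional marginals as $\Gamma$.
\item[(W2)] There is a set of at most $e^m$ laws $W^\circ$ such that each $W\in\cW$ satisfies $W\leq e^{m/n}W^\circ$ for one of them.
\end{enumerate}

CIMMs correspond to laws on the diagonal $z_1=\dots=z_V$. There $W_\Gamma=\Gamma$, and the rounding $W^\circ\propto\lceil nW\rceil$ gives $W\leq(1+C/n)W^\circ$. So we may take $m=C\log(n+1)$. Another example is the family of all Markov laws with positive marginals on a fixed rooted tree, which includes time-inhomogeneous hidden Markov models. There $W_\Gamma$ uses the root marginal and the parent-to-child conditionals of $\Gamma$. Rounding each of these gives $m=VC^2\log(n+1)$.

Given $(\beta,W)$, let $\gamma_k(z)$ be the share of the $z$-th term in \eqref{eq:gcost}. Let $\Gamma=n^{-1}\sum_k\gamma_k$, with marginals $\pi_v$. Define $a_v$, $\psi_v$ and $\hat F_v^i$ by \eqref{eq:cal} and \eqref{eq:fit}, with $\pi_v$ in place of $\pi$, and set
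\[
 \hat P=\sum_zW_\Gamma(z)\bigotimes_v\hat F_v^{z_v}\,,\qquad
 G=\sum_z\Gamma(z)\log\frac{W_\Gamma(z)}{W(z)}\geq0\,,
\]
\[
 \cL=h^2(P,\hat P)+G+\sum_vh^2(\pi_v,\psi_v)\,.
\]
On the diagonal, with $W=\hat w$, these reduce to the definitions of Section~\ref{sec:extract}.

\begin{theorem}\label{th:general}
\textbf{(Several latent labels)} In the setting of Section~\ref{sec:setup}, assume (W1) and (W2). Every data-dependent pair $(\beta,W)\in\cB\times\cW$ satisfies
\[
 \E\cL\leq14\left(\E\,\cost_n(\beta,W)+T\right)+c\left(\Delta_n+\frac mn\right).
\]
\end{theorem}

\section{Summary}

We have given a finite-sample theory for InClass nets with free output biases and finite pseudo-dimension.
\begin{itemize}
\item For any data distribution with finite total correlation, minimizing the cost learns the dependence between the variates to within a constant times the approximation error plus $(d+CV)\log^2(nC)/n$. The latter term is worst-case optimal up to the logarithms.
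\item The normalization by sample means is essential. With exact normalization, the cost can be unbounded below.
\item For CIMMs, the bound carries over to the classification error when two variates each determine the class. It carries over to the weights and classifiers under (A), or under (B) with $\epsilon=0$, at a price polynomial in $1/\sigma$ and $1/w_{\min}$.
\item The cost on held-out data gives confidence sets for the classifiers of a CIMM, with no identifiability assumption.
\end{itemize}

\appendix

\section{Proof of Theorems \ref{th:main} and \ref{th:general}}

We use standard properties of the Hellinger distance. It is a metric and decreases under marginalization. Its square is subadditive over product measures, and $h^2\leq\KL$ and $h^2(P,Q)\leq\|P-Q\|_1\leq2h(P,Q)$. We also need
\begin{align}
 \textstyle\int f\,dQ&\leq2\textstyle\int f\,dP+2b\,h^2(P,Q)\qquad\text{if }0\leq f\leq b\,,\label{eq:H1}\\
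 \textstyle\int h^2\big(P(\cdot\mid x),Q(\cdot\mid x)\big)\,dP(x)&\leq4h^2(P,Q)\,.\label{eq:H2}
\end{align}
The first follows from $dQ\leq2\,dP+2(\sqrt{dQ}-\sqrt{dP})^2$. The second is the triangle inequality, applied to the law that has the $x$-marginal of $P$ and the conditionals of $Q$.

We prove Theorem~\ref{th:general} in four steps, and then deduce Theorem~\ref{th:main}. We may assume $d<\infty$.

\subsection{A finite set of representatives}

Consider the grid of points $j/(4n)$ with integer $|j|\leq\lceil4n\log(2nC)\rceil$, and let $\Lambda\geq\log(2nC)$ be its largest element. The \emph{pattern} of a network at $x$ is the list of indicators of the events in \eqref{eq:dim}, for all $i,j$ and all $t$ in the grid.

If two networks $a$ and $a^\circ$ have the same pattern at $x$, then
\begin{equation}\label{eq:close}
 |a^i(x)-a^{\circ i}(x)|\leq1/n\qquad\text{for all }i\,.
\end{equation}
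Indeed, corresponding logit differences are both above $\Lambda$, or both at most $-\Lambda$, or within $1/(4n)$ of each other. Recall that $1/a^i=\sum_j\exp(\ell^j-\ell^i)$. If some $\ell^j-\ell^i$ exceeds $\Lambda$, both outputs are below $1/n$. Otherwise,
\[
 1/a^{\circ i}\leq e^{1/(4n)}/a^i+Ce^{-\Lambda}\leq(1+1/n)/a^i\,,
\]
and the same holds with the networks exchanged. This proves \eqref{eq:close}.

By Sauer's lemma, $\cB_v$ produces at most $\Pi_v$ sequences of patterns on any $2n$ points, where $\log\Pi_v\leq c\,d_v\log(nC)$.

Draw a ghost sample of size $n$ from $P$, independent of everything else. Call two members of $\cB_v$ \emph{equivalent} if their patterns agree at the $v$-th variate of every ghost point. Choose one representative of each equivalence class, using the ghost sample only. There are at most $\Pi_v$ representatives.

Let $R_v$ be the largest number of real datapoints at which two equivalent networks have different patterns. We claim that $\Pr(R_v\geq r)\leq\Pi_v^2\,2^{-r}$. Swap the $k$-th real and ghost points with probability $\frac12$, independently for each $k$. This preserves their joint law. Given the $2n$ points, there are at most $\Pi_v^2$ pairs of pattern sequences. A pair can witness $R_v\geq r$ only if at least $r$ indices $k$ carry exactly one disagreement, and all these disagreements land in the real sample. This has probability at most $2^{-r}$, which proves the claim.

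Let $\rho_v$ be the supremum, over equivalent pairs, of the $P_v$-probability that their patterns differ. A supremum of expectations is at most the expectation of the supremum, so $n\rho_v\leq\E[R_v\mid\text{ghost sample}]$. Summing the tail bound gives
\begin{equation}\label{eq:R}
 n\,\E\rho_v\leq\E R_v\leq2\log_2\Pi_v+2\,.
\end{equation}

\subsection{Domination by a likelihood}

Let $a_v^\circ$ be the representative of the recalibrated classifier $a_v$, and define
\[
 \tilde a_v^i=\frac{n\,a_v^{\circ i}+1}{n+C}\,,\qquad
 \tilde\psi_v^i=\int\tilde a_v^i\,dP_v\,,\qquad
 d\tilde F_v^i=\frac{\tilde a_v^i}{\tilde\psi_v^i}\,dP_v\,.
\]
Choose $W^\circ$ for $W_\Gamma$ as in (W2), and let $\tilde P=\sum_zW^\circ(z)\bigotimes_v\tilde F_v^{z_v}$. Given the ghost sample, its $\mu$-density $\tilde K$ belongs to a fixed finite family $\mathcal F$ of probability densities, with $\log|\mathcal F|\leq m+\sum_v\log\Pi_v$.

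Write $\gamma_{kv}$ for the $v$-th marginal of $\gamma_k$. By the definition of $\gamma_k$,
\begin{equation}\label{eq:free}
 -n\,\cost_n(\beta,W)=\sum_{k,z}\gamma_k(z)\log\frac{W(z)}{\gamma_k(z)}
 +\sum_v\sum_{k,i}\gamma_{kv}(i)\log\frac{\beta_v^i(x_{kv})}{\hat\varphi_v^i}\,.
\end{equation}
For the first sum, the definition of $G$ and (W2) give
\[
 \sum_{k,z}\gamma_k(z)\log W(z)\leq\sum_{k,z}\gamma_k(z)\log W^\circ(z)+m-nG\,.
\]
For the second, \eqref{eq:close} shows that $a_v^i\leq(1+C/n)\tilde a_v^i$ for all $i$ at all but $R_v$ datapoints. At the remaining ones, $a_v^i\leq1\leq(n+C)\tilde a_v^i$. Apply \eqref{eq:key} with $\gamma_{kv}$, $\pi_v$ and $\psi=\tilde\psi_v$. The $v$-th term of the second sum is then at most
\[
 \sum_{k,i}\gamma_{kv}(i)\log\frac{\tilde a_v^i(x_{kv})}{\tilde\psi_v^i}
 -n\,\KL(\pi_v\|\tilde\psi_v)+C+R_v\log(n+C)\,.
\]
Jensen's inequality gives, for each $k$,
\[
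 \sum_z\gamma_k(z)\log\left[\frac{W^\circ(z)}{\gamma_k(z)}\prod_v\frac{\tilde a_v^{z_v}(x_{kv})}{\tilde\psi_v^{z_v}}\right]\leq\log\tilde K(X_k)\,.
\]
Substituting these three bounds in \eqref{eq:free}, we obtain
\begin{equation}\label{eq:dom}
\begin{split}
 -n\,\cost_n(\beta,W)\leq{}&\sum_k\log\tilde K(X_k)-nG-n\sum_v\KL(\pi_v\|\tilde\psi_v)\\
 &+m+CV+\log(n+C)\sum_vR_v\,.
\end{split}
\end{equation}

\subsection{The bound for the finite family}

Let $K^*=dP/d\mu$, and condition on the ghost sample. For each $K\in\mathcal F$, with corresponding law $Q_K$,
\[
 \E\prod_k\sqrt{K(X_k)/K^*(X_k)}=\left(1-\tfrac12h^2(P,Q_K)\right)^n\leq e^{-nh^2(P,Q_K)/2}\,.
\]
Bounding the term of the data-dependent choice $\tilde K$ by the sum over $\mathcal F$, we get
\[
 \E\exp\left\{\frac n2h^2(P,\tilde P)+\frac12\sum_k\log\frac{\tilde K(X_k)}{K^*(X_k)}\right\}\leq|\mathcal F|\,.
\]
Now apply Jensen's inequality, insert \eqref{eq:dom}, and average over the ghost sample. Since $\E\log K^*(X)=T$ and $h^2\leq\KL$, the bound \eqref{eq:R} shows that
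\[
 U=h^2(P,\tilde P)+G+\sum_vh^2(\pi_v,\tilde\psi_v)
\]
satisfies
\begin{equation}\label{eq:U}
 \E U\leq\E\,\cost_n(\beta,W)+T+c\left(\Delta_n+m/n\right).
\end{equation}

\subsection{Returning to the fitted model}

Let $e_v=\int\|a_v-\tilde a_v\|_1\,dP_v$. We have $\|a_v^\circ-\tilde a_v\|_1\leq2C/n$ everywhere, so \eqref{eq:close} gives $e_v\leq2\rho_v+3C/n$.

The two joint laws $a_v^i(x)\,dP_v(x)$ and $\tilde a_v^i(x)\,dP_v(x)$ of the pair $(i,x)$ have squared Hellinger distance at most $e_v$. Marginalization and \eqref{eq:H2} give
\[
 h^2(\psi_v,\tilde\psi_v)\leq e_v\,,\qquad
 \sum_i\tilde\psi_v^i\,h^2(\hat F_v^i,\tilde F_v^i)\leq4e_v\,.
\]
Let $P'=\sum_zW_\Gamma(z)\bigotimes_v\tilde F_v^{z_v}$. By (W1), the marginals of $W_\Gamma$ are the $\pi_v$. Subadditivity and \eqref{eq:H1} with $b=2$ therefore yield
\[
 h^2(\hat P,P')\leq\sum_{v,i}\pi_v(i)\,h^2(\hat F_v^i,\tilde F_v^i)
 \leq\sum_v\left[8e_v+4h^2(\pi_v,\tilde\psi_v)\right].
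\]
Moreover, $h^2(P',\tilde P)\leq\KL(W_\Gamma\|W^\circ)\leq m/n$. By the triangle inequality,
\begin{align*}
 h^2(P,\hat P)&\leq3\left[h^2(P,\tilde P)+h^2(\tilde P,P')+h^2(P',\hat P)\right],\\
 h^2(\pi_v,\psi_v)&\leq2h^2(\pi_v,\tilde\psi_v)+2e_v\,.
\end{align*}
It follows that $\cL\leq14U+26\sum_ve_v+3m/n$. Taking expectations and using \eqref{eq:R} and \eqref{eq:U} proves Theorem~\ref{th:general}. The diagonal case, with $W=\hat w$ and $m=C\log(n+1)$, is Theorem~\ref{th:main}(a).

\subsection{The expected cost of a fixed network}

Part (b) follows from part (a) and the following bound, valid for every fixed $\beta$:
\begin{equation}\label{eq:bias}
 \E\,\cost_n(\beta)+T\leq\KL(P\|P_\beta)+\frac{(V-1)(C-1)}n\,.
\end{equation}
To prove it, assume that the right side is finite. Let $g_i(X)$ be the posterior probability of class $i$ under $P_\beta$, and let $\bar g_i$ be its sample mean. The $i$-th term of the inner sum in \eqref{eq:cost} equals the $i$-th term of $K_\beta(X_k)$ multiplied by $(D/\hat D)\prod_v(\varphi_v^i/\hat\varphi_v^i)^{1-1/V}$. By Jensen's inequality,
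\begin{equation}\label{eq:jensen}
 \cost_n(\beta)\leq-\frac1n\sum_k\log K_\beta(X_k)+\log\frac{\hat D}D
 +\left(1-\frac1V\right)\sum_{v,i}\bar g_i\log\frac{\hat\varphi_v^i}{\varphi_v^i}\,.
\end{equation}
The first term has expectation \eqref{eq:pop}. H\"older's inequality gives $\E\hat D\leq D$, so the second has nonpositive expectation. For the third, $\log t\leq t-1$ and $g_i\leq1$ give
\[
 \E\left[\bar g_i\log\frac{\hat\varphi_v^i}{\varphi_v^i}\right]
 \leq\frac{\mathrm{Cov}(g_i,\beta_v^i)}{n\,\varphi_v^i}\leq\frac{1-\E g_i}n\,.
\]
Summing over $i$ and $v$ proves \eqref{eq:bias}.

\subsection{The approximation error}

For part (c), add components of weight zero if necessary. The divergence $\KL(P\|P_\beta)$ is at most the divergence between the corresponding joint laws of $(Z,X)$. Since $w_i\,dF_v^i=\alpha_v^i\,dP_v$, the latter equals
\[
 \KL(w\|w^\beta)+\sum_v\left[\int\KL(\alpha_v\|\beta_v)\,dP_v-\KL(w\|\varphi_v)\right].
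\]
Finally, $D\leq1$ gives $\KL(w\|w^\beta)=V^{-1}\sum_v\KL(w\|\varphi_v)+\log D\leq\sum_v\KL(w\|\varphi_v)$. This completes the proof of Theorem~\ref{th:main}.

\section{Proof of Theorem \ref{th:lower}}

Let $Z$ be uniform on $[C]$ and let $x_1=Z$, so that the labels are observed. For $v\geq2$, let $x_v\in[q]$ with
\[
 \Pr(x_v=l\mid Z=i)=\frac{1+t\,(-1)^{i+l}\,\theta_{v,\lceil i/2\rceil,\lceil l/2\rceil}}q\,,\qquad
 t^2=\min\left\{\frac1{4(V-1)},\ \frac{Cq}{32n}\right\}.
\]
Here $\theta\in\{\pm1\}^N$ and $N=(V-1)Cq/4$. Call the resulting law $P^\theta$. All its marginals are uniform.

Let $\cB_1$ have the logits $\lambda\mathbf 1\{x=i\}+\lambda_i$, and let $\cB_v$ contain all softmax maps on $[q]$ for $v\geq2$. The logit differences form vector spaces, so $d_1\leq C$ and $d_v\leq q(C-1)$. Hence $d+CV\leq2CVq$. Letting $\lambda\to\infty$ shows that $\cA=0$.

Suppose that $\theta$ and $\theta'$ differ in $H$ places. Then $4H$ triples $(v,i,l)$ are affected. Each contributes between $t^2/q$ and $2t^2/q$ to the squared Hellinger distance between the two laws of $x_v$ given $Z=i$. For each $i$, the sum $s_i$ of these squared distances over $v$ is at most $\frac12$. The two product laws given $Z=i$ thus have squared distance at least $2(1-e^{-s_i/2})\geq s_i/2$. Averaging over $i$ gives
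\[
 h^2(P^\theta,P^{\theta'})\geq2t^2H/(Cq)\,.
\]
If $H=1$, then $\KL(P^\theta\|P^{\theta'})\leq\chi^2(P^\theta\|P^{\theta'})\leq32t^2/(Cq)\leq1/n$.

Assouad's lemma \cite[Theorem 2.12]{Tsybakov} states that if neighboring vertices of $\{\pm1\}^N$ have sample laws within KL divergence one, then every estimator of $\theta$ has worst-case expected Hamming error at least $cN$. Apply it to the $\check\theta$ for which $P^{\check\theta}$ is nearest to $\check P$. Since $h(P^{\check\theta},P^\theta)\leq2h(\check P,P^\theta)$, the worst-case risk of $\check P$ is at least $c(V-1)t^2$. This proves the theorem.

\section{Proof of Theorems \ref{th:class} and \ref{th:prob}}

\subsection{Classification error}

Let $z_u(x_u)$ and $z_v(x_v)$ be Bayes classifiers. They disagree with $P$-probability at most $b_u+b_v$. Within component $j$ of $\hat P$ they are independent, with laws $p_{uj}$ and $p_{vj}$. Let $\tau(j)$ be a most likely value under $p_{vj}$, and put
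\[
 t_j=1-p_{vj}(\tau(j))\leq1-\sum_ip_{uj}(i)\,p_{vj}(i)\,.
\]
By \eqref{eq:H1},
\[
 \sum_j\pi_jt_j\leq\hat P(z_u\neq z_v)\leq2(b_u+b_v)+2h^2(P,\hat P)\,.
\]
For a new datapoint, $\hat Z_v=j$ has probability $\psi_v^j$, and given this event $x_v$ has law $\hat F_v^j$. A second use of \eqref{eq:H1} gives
\[
 \Pr\big(\tau(\hat Z_v)\neq z_v\big)=\sum_j\psi_v^jt_j
 \leq2\sum_j\pi_jt_j+2h^2(\pi,\psi_v)\leq4(b_u+b_v)+4\cL\,.
\]
Adding $\Pr(z_v\neq Z)=b_v$ proves Theorem~\ref{th:class}.

\subsection{Test functions for the classes}

We turn to Theorem~\ref{th:prob}. Put $\eta=\epsilon+\sigma^{-3}\sqrt{\cL}$. Below, $O(\eta)$ denotes a quantity whose entries are bounded by $w_{\min}^{-c}\eta$. Since $2\leq C\leq1/w_{\min}$, this notation absorbs absolute constants and fixed powers of $C$. We may assume that $\eta$ is smaller than a sufficiently high fixed power of $w_{\min}$, since otherwise the claim follows from $\mathrm{Err}\leq4$.

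For each group there are functions $f_u^i(y_u)$ with
\begin{equation}\label{eq:dual}
 |f_u^i|\leq1/\sigma\,,\qquad \E_P[f_u^i\mid Z=j]=\delta_{ij}+O(\eta)\,.
\end{equation}
Under (A), the Hahn--Banach theorem provides them with no error term. Under (B), take $f_u^i=w_i\mathbf 1\{y_u\in A_u^i\}/\Pr(y_u\in A_u^i)$, whose conditional mean is $w_i\Pr(Z=j\mid y_u\in A_u^i)/w_j$.

Let $G_u[i,j]$ be the mean of $f_u^i$ in component $j$ of $\hat P$. Write $D_w$ and $D_\pi$ for the diagonal matrices of $w$ and $\pi$. A product of at most three test functions has means under $P$ and $\hat P$ that differ by at most $2\sigma^{-3}h(P,\hat P)$. Therefore
\begin{equation}\label{eq:mom}
 G_u\pi=w+O(\eta)\,,\qquad G_uD_\pi G_{u'}^{\top}=D_w+O(\eta)\quad(u\neq u')\,.
\end{equation}
We show next that, after relabeling,
\begin{equation}\label{eq:near}
 \pi=w+O(\eta)\,,\qquad G_u=I+O(\eta)\quad\text{for two different groups }u\,.
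\end{equation}

\subsection{Three groups}

Under (A) we use simultaneous diagonalization, as in \cite{LRA}. Let $I_l$ be the matrix whose only nonzero entry is a one in position $(l,l)$. The third moments give
\[
 G_1\,\mathrm{diag}(G_3[l,\cdot])\,D_\pi G_2^\top=w_lI_l+O(\eta)\,.
\]
By \eqref{eq:mom}, the matrix $G_1D_\pi G_2^\top$ is invertible, with inverse $D_w^{-1}+O(\eta)$. Multiplying by this inverse on the right gives
\[
 G_1\,\mathrm{diag}(G_3[l,\cdot])\,G_1^{-1}=I_l+O(\eta)\,.
\]
Column $j$ of $G_1$ is an eigenvector of the left side, with eigenvalue $G_3[l,j]$. Let $i(j)$ index an entry of largest absolute value in that column. Row $i(j)$ of the eigenvector equation gives $G_3[l,j]=\delta_{l,i(j)}+O(\eta)$.

The first equation in \eqref{eq:mom} now reads $\sum_{j:\,i(j)=l}\pi_j=w_l+O(\eta)$. Hence $j\mapsto i(j)$ is onto, and so it is a permutation. After relabeling, $G_3=I+O(\eta)$ and $\pi=w+O(\eta)$. The second equation in \eqref{eq:mom}, for groups 1 and 3, gives $G_1=I+O(\eta)$.

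\subsection{Two groups}

Under (B), we make the block-diagonal argument of \cite[Appendix A]{MS} quantitative. The matrices $N=G_1D_\pi$ and $G_2$ are nonnegative. By \eqref{eq:mom}, the row sums of $N$ are $w+O(\eta)$, so its entries are at most 2. Also, $NG_2^\top=D_w+O(\eta)$.

For each $i$ there is thus an index $j(i)$ with $N[i,j(i)]\,G_2[i,j(i)]\geq w_{\min}/(2C)$. If $j(i)=j(l)=j$ for some $i\neq l$, then
\[
 \left(\frac{w_{\min}}{2C}\right)^2\leq\big(N[i,j]\,G_2[l,j]\big)\big(N[l,j]\,G_2[i,j]\big)\,.
\]
Each factor on the right is at most an off-diagonal entry of $NG_2^\top$, and hence is $O(\eta)$. This is a contradiction, so we can relabel to make $j(i)=i$.

Then $G_2[i,i]\geq w_{\min}/(4C)$, which forces $N[l,i]=O(\eta)$ for $l\neq i$. The row sums give $N=D_w+O(\eta)$, and therefore $G_2=I+O(\eta)$. Finally, \eqref{eq:mom} gives $\pi=w+O(\eta)$, and $G_1=ND_\pi^{-1}=I+O(\eta)$. This proves \eqref{eq:near} in both cases.

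\subsection{From test functions to classifiers}

Fix $v$, and choose a group $u$ in \eqref{eq:near} that does not contain $x_v$. Let $\alpha_v'(x_v)$ be the class posterior under $\hat P$. Conditional independence, \eqref{eq:dual} and \eqref{eq:near} give
\[
 \E_P[f_u^i\mid x_v]=\alpha_v^i(x_v)+O(\eta)\,,\qquad
 \E_{\hat P}[f_u^i\mid x_v]=\alpha_v'^{\,i}(x_v)+O(\eta)\,.
\]
The two left sides differ by at most $2\sigma^{-1}h\big(P(\cdot\mid x_v),\hat P(\cdot\mid x_v)\big)$. By \eqref{eq:H2}, the $L^2(P_v)$ norm of $\alpha_v'-\alpha_v$ is $O(\eta)$.

The last two terms of \eqref{eq:loss} show that $\hat w$ and $\psi_v$ both equal $\pi+O(\eta)=w+O(\eta)$. Now
\[
 \alpha_v'^{\,i}\propto(\pi_i/\psi_v^i)\,a_v^i\,,\qquad \hat\alpha_v^i\propto(\hat w_i/\pi_i)\,a_v^i\,,
\]
and both prefactors are $1+O(\eta)$. Thus $\hat\alpha_v=\alpha_v'+O(\eta)$ uniformly in $x_v$. This proves Theorem~\ref{th:prob}.

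\section{Proof of Theorem \ref{th:conf}}

The type of a label sequence $z\in[C]^n$ is its vector $p$ of relative frequencies. Let $N_p$ be the number of sequences of type $p$, let $H(p)$ be the entropy, and put $J=(n+1)^{C-1}$. There are at most $J$ types, and $e^{nH(p)}/J\leq N_p\leq e^{nH(p)}$ \cite[Section 11.1]{CT}.

\subsection{No fixed network scores much better than the true density}

We first show that, if the sample is drawn from $\mu$, then
\begin{equation}\label{eq:kraft}
 \E_\mu\exp\{-n\,\cost_n(\beta)\}\leq J^V\,.
\end{equation}
Expanding the product over the datapoints gives
\[
 \exp\{-n\,\cost_n(\beta)\}=\sum_{z\in[C]^n}\Big(\prod_k\hat w_{z_k}\Big)\prod_vY_v(z)\,,\qquad
 Y_v(z)=\prod_k\frac{\beta_v^{z_k}(x_{kv})}{\hat\varphi_v^{z_k}}\,.
\]
For $z$ of type $p$, we have $\prod_k\hat w_{z_k}\leq e^{-nH(p)}$. Define $M_v$ and $a_v$ by \eqref{eq:cal}, with $p$ in place of $\pi$. Since $\prod_kM_v(x_{kv})\leq1$,
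\[
 Y_v(z)\leq e^{nH(p)}\prod_ka_v^{z_k}(x_{kv})\,.
\]
The sum of $Y_v(z)$ over all $z$ of type $p$ is therefore at most $e^{nH(p)}$. By exchangeability, $\E_\mu Y_v(z)$ depends only on the type, so it is at most $e^{nH(p)}/N_p$. Under $\mu$, the $Y_v(z)$ are independent across $v$. Hence the left side of \eqref{eq:kraft} is at most $\sum_p(e^{nH(p)}/N_p)^{V-1}\leq J^V$.

Change the measure to $P$ and apply Markov's inequality. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:one}
 -\sum_k\log K^*(X_k)\leq n\,\cost_n(\beta)+V\log J+\log(2/\delta)\,.
\end{equation}

\subsection{The true classifiers score nearly as well as the true density}

Apply \eqref{eq:jensen} to $\alpha$, for which $\varphi_v=w$, $D=1$ and $K_\alpha=K^*$. Zero outputs cause no difficulty, because $\bar g_i>0$ implies $w_i>0$ and $\hat\varphi_v^i>0$ for all $v$. Using $\hat D\leq1$ and $\sum_i\bar g_i\log\hat\varphi_v^i\leq\sum_i\bar g_i\log\bar g_i$, we obtain
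\begin{equation}\label{eq:two}
 n\,\cost_n(\alpha)\leq-\sum_k\log K^*(X_k)+(V-1)\,n\,\KL(\bar g\|w)\,.
\end{equation}
The vector $\bar g$ is the conditional mean, given the sample, of the type $\hat p$ of the hidden labels. By convexity,
\[
 \E\,e^{n\KL(\bar g\|w)}\leq\E\,e^{n\KL(\hat p\|w)}\leq\sum_pN_pe^{-nH(p)}\leq J\,.
\]
So $n\,\KL(\bar g\|w)\leq\log J+\log(2/\delta)$ with probability at least $1-\delta/2$. Combining this with \eqref{eq:one} and \eqref{eq:two} gives \eqref{eq:conf}.

\end{document}
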